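# The Sampling Threshold for Uniformly Consistent Nonparametric Estimation of Integrated Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators for integrated diffusion processes are usually studied as the observation interval $\Delta$ tends to zero. This paper determines how large $\Delta$ may be. We consider a smoothness class of stationary, uniformly elliptic scalar diffusions, either linearly mean-reverting on $\mathbb R$ or reflected in $[0,1]$, whose integral is recorded up to a horizon $T\to\infty$. The drift and the diffusion coefficient can be estimated consistently, uniformly on compact sets and over the class, if and only if $\log^+\Delta=o(\log T)$. With direct observations of the diffusion, this is already impossible when $\Delta$ is a large multiple of $\log T$. For reflected diffusions and $\Delta\ge(\log T)^3$, we also place the minimax uniform rate between two explicit, unequal powers of $\log\Delta/\log T$. The proofs rest on an inverse theorem: the lowest eigenvalues and the ground-state overlaps of the linearly tilted generator determine the diffusion.

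## 1. Introduction

Many records store the accumulated value of a signal rather than the signal itself. A slice of an ice core gives an isotope ratio averaged over the period of deposition [1], and realized volatility measures the integral of a variance process [2]. The statistician seldom chooses the averaging interval, and it can be much longer than the relaxation time of the signal.

Parametric inference for integrated diffusions is developed in [3, 4]. Gloter and Gobet [5] showed that, at high frequency, integrated and direct observations carry the same information about a diffusion parameter. Nonparametric estimators were constructed by Nicolau [6] and by Comte, Genon-Catalot and Rozenholc [7]. Ji and Zhu [8], whose work is our starting point, studied uniform convergence rates of Nadaraya–Watson estimators. These nonparametric methods use a local average as a proxy for the state, and therefore need $\Delta\to0$.

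For direct observations, a fixed interval can be handled by spectral methods [9, 10, 11, 12]. Intervals that tend to infinity have been studied for compound Poisson processes by Duval and Hoffmann [13] and Duval [14], where the central limit theorem progressively erases the jump law. The limiting behaviour of long aggregates of linear time series goes back to Tiao [15]. We know of no earlier nonparametric result for integrated diffusions with $\Delta\to\infty$.

Let $Y_t=\int_0^tX_u\,du$, where $X$ is a stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1.1}$$
We observe $Y_\Delta,\dots,Y_{n\Delta}$ and put $T=n\Delta$ and $\theta=(b,\sigma)$. Under Assumption 2.1 below, we prove that $\theta$ can be estimated uniformly consistently exactly when $\Delta\le T^{o(1)}$. For example, $\Delta=\exp\sqrt{\log T}$ is admissible. At that spacing the values $X_{i\Delta}$ cannot even distinguish the process from a copy running at a different speed. So at long intervals integration preserves information that point sampling destroys.

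The estimator matches moments of adjacent averages. Let $\tau$ be the smallest multiple of $\Delta$ that is at least $(\log T)^2$, let $n_\tau=\lfloor T/\tau\rfloor$, and set
$$\breve X_i=\frac{Y_{i\tau}-Y_{(i-1)\tau}}{\tau},\qquad \hat m_{jl}=\frac1{n_\tau-1}\sum_{i=1}^{n_\tau-1}\breve X_i^{\,j}\breve X_{i+1}^{\,l},\qquad m_{jl}(\theta)=\mathbb E_\theta\big[\breve X_1^{\,j}\breve X_2^{\,l}\big].$$
With $D(m,m')=\sum_{j,l\ge0}|m_{jl}-m'_{jl}|/(j!\,l!)$, choose $\hat\theta=(\hat b,\hat\sigma)$ in the parameter class $\Theta$ so that
$$D(\hat m,m(\hat\theta))\le\inf_{\theta\in\Theta}D(\hat m,m(\theta))+1/T. \tag{1.2}$$
For measurability, take the first such element of a sequence whose moment arrays are $D$-dense in $m(\Theta)$. If $n_\tau<2$, take any fixed element of $\Theta$.

The main difficulty is identification. The spectral data used in [9, 10] enter the law of the observations with weights $e^{-c\Delta}$, and are lost when $\Delta\gg\log T$. What survives is the lowest eigenvalue of the generator tilted by $\lambda x$, together with the inner products between ground states for different $\lambda$. We show that these data suffice. Large tilts of opposite signs push two ground states toward opposite ends of the state space. Their product concentrates near an intermediate point, so their inner product carries information about the coefficients there. The leading term determines $\sigma$ and a lower-order term determines $b$. The observations only reach tilts close to zero, and analytic continuation connects the two ranges.

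Several tools are classical: analytic perturbation theory [16], Nagaev's spectral method for local limit theorems [17], the Liouville–Green approximation [18], and the use of the Borsuk–Ulam theorem in lower bounds, as in [19]. We also use a semigroup bound of Wei [20].

Section 2 states the assumptions and results. Section 3 collects auxiliary lemmas, Section 4 proves the theorems, and Section 5 works out an example.

## 2. Assumptions and Main Theorems

The state space $\mathfrak D$ is either $\mathbb R$ or $[0,1]$. In the second case, (1.1) is reflected instantaneously at the endpoints, as in [10].

**Assumption 2.1.** Fix an integer $s\ge2$ and a constant $B\ge2$. The process is stationary, and $\theta$ belongs to the class $\Theta$ defined by the following conditions.

1. $1/B\le\sigma\le B$ and $|b(0)|\le B$.
2. The weak derivatives of $b$ and $\sigma$ of orders $1,\dots,s$ are bounded by $B$.
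3. If $\mathfrak D=\mathbb R$, then $xb(x)\le B-x^2/B$ for all $x$.

**Remark 2.2.** The class $\Theta$ is compact for local $C^1$ convergence. Put
$$r=2/\sigma^2,\qquad \beta=b/\sigma^2,\qquad q=\beta'+\beta^2 .$$
The invariant density is $\pi=r\varphi^2$, where $\varphi$ is the appropriate multiple of $\exp\int_0^x\beta$. The negative generator $H$ is self-adjoint on $L^2(\pi)$, with Dirichlet form $\mathcal E(v)=\int|v'|^2\varphi^2dx$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and its operator norm, and $\langle v,v'\rangle=\int vv'\pi\,dx$, without conjugation.

For real $\lambda$, let $E(\lambda)$ be the lowest eigenvalue of $H_\lambda=H+\lambda x$, and let $\psi_\lambda$ be its positive normalized eigenfunction. Define
$$F(\lambda,\lambda')=\langle1,\psi_\lambda\rangle\,\langle\psi_\lambda,\psi_{\lambda'}\rangle\,\langle\psi_{\lambda'},1\rangle .$$

Throughout, $T\ge3$, $I\subset\mathfrak D$ is a compact interval of positive length, $\|\cdot\|_I$ is the supremum norm on $I$, and
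$$\rho=\frac{\log(\Delta+\log T)}{\log T}.$$

**Theorem 2.3 (Sampling threshold).** *Suppose Assumption 2.1 holds, and let $(n,\Delta)$ vary so that $T\to\infty$.*

1. *If $\log^+\Delta=o(\log T)$, then for every $\varepsilon>0$,*
$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat b-b\|_I+\|\hat\sigma-\sigma\|_I>\varepsilon\big)\to0 .$$
2. *Otherwise, no estimator of $b$ and no estimator of $\sigma$ is consistent in $\|\cdot\|_I$ uniformly over $\Theta$.*
3. *There is a constant $C$ such that, if $\Delta\ge C\log T$, no estimator of $b$ or of $\sigma$ based on the direct observations $X_0,X_\Delta,\dots,X_{n\Delta}$ is consistent in $\|\cdot\|_I$ at all points of $\Theta$.*

Part (1) depends on the following inverse theorem.

**Theorem 2.4 (Identification).** *Two elements of $\Theta$ whose functions $E$ and $F$ agree near the origin are equal.*

The next two theorems quantify the threshold.

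**Theorem 2.5 (Upper bound).** *Suppose Assumption 2.1 holds with $\mathfrak D=[0,1]$, and let $0<\alpha<1/4$. There is $C=C(s,B,\alpha)$ such that, for all $n$, $\Delta$ and $\theta\in\Theta$, with probability at least $1-CT^{-1/5}$,*
$$\|\hat\sigma-\sigma\|_{[0,1]}\le C\rho^{\alpha s},\qquad \|\hat b-b\|_{[0,1]}\le C\rho^{\alpha(s-1)^2/(s+2)} .$$

**Theorem 2.6 (Lower bound).** *Suppose Assumption 2.1 holds. There is $c=c(s,B,I)>0$ such that, for large $T$ and $\Delta\ge(\log T)^3$,*
$$\inf_{\tilde\sigma}\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\tilde\sigma-\sigma\|_I\ge c\rho^{2s}\big)\ge\tfrac13,\qquad \inf_{\tilde b}\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\tilde b-b\|_I\ge c\rho^{2s}\big)\ge\tfrac13,$$
*where the infima are over all estimators based on $Y_\Delta,\dots,Y_{n\Delta}$.*

*If $\mathfrak D=[0,1]$, then for every $\varepsilon\in(0,1)$ there are two fixed, distinct elements of $\Theta$ under which the laws of the data are $O(1/T)$ apart in total variation whenever $\Delta\ge T^\varepsilon$.*

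**Remark 2.7.** The threshold in Theorem 2.3 is exact, but the exponents in Theorems 2.5 and 2.6 do not match. On $\mathbb R$ we prove no upper rate. The estimator (1.2) uses knowledge of $\Theta$, and we make no claim about its computational cost. Theorem 2.5 is intended for long intervals; at high frequency the methods of [6, 7, 8] converge much faster.

## 3. Auxiliary Lemmas

The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are uniform over $\Theta$. When two parameters $\theta_1,\theta_2$ are compared, $\delta$ denotes the value under $\theta_1$ minus the value under $\theta_2$.

Assumption 2.1 gives
$$ce^{-Cx^2}\le\pi\le Ce^{-cx^2},\qquad q\ge cx^2-C,\qquad |q|+|q'|\le C(1+x^2). \tag{3.1}$$
On $\mathbb R$, integration by parts gives $\mathcal E(v)=\int(|(v\varphi)'|^2+q|v\varphi|^2)\,dx$. On $[0,1]$, all weights are bounded above and below. In both cases it follows that
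$$\|xv\|+\|v\varphi\|_{W^{1,2}}\le C\big(\|v\|+\mathcal E(v)^{1/2}\big),\qquad \sup_x|v|^2\pi\le C\|v\|\big(\|v\|+\mathcal E(v)^{1/2}\big). \tag{3.2}$$
In particular $H_\lambda$ has compact resolvent. For real $\lambda$ its lowest eigenvalue is simple, and $-C(1+\lambda^2)\le E(\lambda)\le C|\lambda|$.

**Lemma 3.1** (Theorem 1.3 in [20], with the constant rounded up). *Let $\mathcal A$ be an m-accretive operator on a Hilbert space, and let*
$$\Psi=\inf\{\|(\mathcal A-ia)v\|:\ a\in\mathbb R,\ v\in\operatorname{dom}\mathcal A,\ \|v\|=1\}.$$
*Then $\|e^{-t\mathcal A}\|\le5e^{-t\Psi}$ for all $t\ge0$.*

**Lemma 3.2.** *For real $\xi$ and $t\ge0$, $\|e^{-tH_{i\xi}}\|\le5\exp\big(-ct\min\{\xi^2,|\xi|^{2/3}\}\big)$.*

*Proof.* This is a weighted version of the familiar enhanced dissipation estimate for a linear shear flow; compare [20]. The operator $H_{i\xi}$ is m-accretive. Let $\|v\|=1$ and $\psi=\|(H+i\xi(x-a))v\|$. Pairing with $\bar v$ and taking real parts gives $\mathcal E(v)\le\psi$.

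Let $\chi$ be $(x-a)/\ell$ truncated to $[-1,1]$. Pairing with $\chi\bar v$ and taking imaginary parts gives
$$|\xi|\,\ell\int_{|x-a|\ge\ell}|v|^2\pi\le\psi+C\psi^{1/2}/\ell .$$
By (3.2), the integral is at least $1/2$ when $\ell=c/(1+\psi^{1/2})$. Hence $|\xi|\le C(\psi^{1/2}+\psi^{3/2})$, and Lemma 3.1 applies. ∎

Write $\Pi_\lambda v=\langle\psi_\lambda,v\rangle\psi_\lambda$, so that $F(\lambda,\lambda')=\langle1,\Pi_\lambda\Pi_{\lambda'}1\rangle$.

**Lemma 3.3.**

1. *For real arguments, $E(\lambda)$, $\psi_\lambda(x)$ and $F(\lambda,\lambda')$ are continuous in $\theta$.*
2. *Every compact real interval has a complex neighbourhood, independent of $\theta$, on which $E$ and $\Pi$ are holomorphic and uniformly bounded. Also $E(0)=0$ and $E'(0)=\int x\pi\,dx$.*
3. *There is $c_0>0$ such that, for complex $|\lambda|\le c_0$, the vector $\psi_\lambda$ is holomorphic, $\|\psi_\lambda\|+\mathcal E(\psi_\lambda)\le C$, and*
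$$\|e^{-tH_\lambda}-e^{-tE(\lambda)}\Pi_\lambda\|\le Ce^{-ct},\qquad t\ge1. \tag{3.3}$$

*Proof.* Let $(\theta_k,\lambda_k)\to(\theta,\lambda)$ with $\lambda_k$ real, and let $v_k$ be normalized eigenfunctions with bounded eigenvalues. By (3.2), a subsequence of $v_k\varphi_k$ converges in $L^2(dx)$, locally uniformly, and weakly in $W^{1,2}$. Passing to the limit in the weak equation gives a normalized eigenfunction of the limiting operator. A nonnegative eigenfunction is the ground state, which proves (1).

The same argument shows that the gap above $E(\lambda)$ is at least some $\varsigma>0$, uniformly for bounded real $\lambda$. Otherwise the limit would have two orthogonal ground states.

For real $\lambda_0$ in a compact interval, (3.2) gives $\|x(H_{\lambda_0}-z)^{-1}\|\le C$ on the circle $|z-E(\lambda_0)|=\varsigma/3$. A Neumann series bounds $(H_\lambda-z)^{-1}$ on this circle for $|\lambda-\lambda_0|\le c$. The Riesz projection has rank one and is holomorphic, which proves (2); see [16, Chapter VII].

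For $\lambda_0=0$, the same series gives $\|(H_\lambda-z)^{-1}\|\le C/(1+|z|)$ outside the disc $|z|<\varsigma/3$ and the sector $|\operatorname{Im}z|<\operatorname{Re}z-2\varsigma/3$. The contour integral for the semigroup then gives (3.3). Finally, put $\psi_\lambda=\Pi_\lambda1/\langle1,\Pi_\lambda1\rangle^{1/2}$. The eigenvalue equation and (3.2) bound $\mathcal E(\psi_\lambda)$. ∎

**Lemma 3.4.** *There is $c_1>0$ with the following property. If $\rho$ is small enough, then with probability at least $1-CT^{-1/5}$ the pair $(\theta_1,\theta_2)=(\hat\theta,\theta)$ satisfies*
$$|\delta E'(0)|+|\delta E(\lambda)|+|\delta F(\lambda,\lambda')|\le T^{-1/5}\quad\text{for all complex }|\lambda|,|\lambda'|\le c_1/\tau. \tag{3.4}$$
*Moreover, $\log\tau\le2\rho\log T$.*

*Proof.* The last claim follows from $\tau\le\Delta+(\log T)^2$. Small $\rho$ forces $T$ to be large and $\tau\le T^{1/10}$.

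By the inequalities of Hölder and Jensen and by (3.1), the second moment of $\breve X_i^{\,j}\breve X_{i+1}^{\,l}$ is at most $C^{j+l+1}(j+l)!$. By the spectral gap, the correlation of these variables at lag $k\ge2$ is at most $e^{-c(k-2)}$ in absolute value. Therefore
$$\mathbb E_\theta D(\hat m,m(\theta))\le Cn_\tau^{-1/2}\sum_{k\ge0}\frac{C^k}{\sqrt{k!}}\le CT^{-9/20}.$$
Markov's inequality and (1.2) give $D(m(\hat\theta),m(\theta))\le3T^{-1/4}$ with the stated probability.

On this event, $3T^{-1/4}$ bounds both $|\delta E'(0)|=|\delta m_{10}|$ and $|\delta\mathcal L(\lambda,\lambda')|$ for $|\lambda|,|\lambda'|\le1/\tau$, where
$$\mathcal L(\lambda,\lambda')=\mathbb E\,e^{-\tau\lambda\breve X_1-\tau\lambda'\breve X_2}=\langle1,e^{-\tau H_\lambda}e^{-\tau H_{\lambda'}}1\rangle .$$
The second equality is the Feynman–Kac formula for imaginary arguments, and it extends by analyticity.

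Choose $c_1\le1$ so that $|\tau E|\le1$ and $|F-1|\le1/2$ when $|\lambda|,|\lambda'|\le c_1/\tau$. By (3.3),
$$\mathcal L(\lambda,\lambda')=e^{-\tau E(\lambda)-\tau E(\lambda')}F(\lambda,\lambda')+O(e^{-c\tau}).$$
Since $F(\lambda,\lambda)=F(\lambda,0)$, we have $\mathcal L(\lambda,\lambda)/\mathcal L(\lambda,0)=e^{-\tau E(\lambda)}+O(e^{-c\tau})$. The exponential is bi-Lipschitz on the unit disc. Hence $\tau|\delta E|$, and then $|\delta F|$, are $O(T^{-1/4}+e^{-c\tau})$. As $\tau\ge(\log T)^2$, (3.4) follows. ∎

We now study two opposite tilts. For $\lambda,\mu>0$, set
$$u=\psi_\lambda\varphi,\qquad \tilde u=\psi_{-\mu}\varphi,\qquad P=\lambda x-E(\lambda),\qquad \tilde P=-\mu x-E(-\mu).$$
Then $u''=(rP+q)u$ and $\tilde u''=(r\tilde P+q)\tilde u$. So $p=-u'/u$ and $\tilde p=\tilde u'/\tilde u$ satisfy
$$p'=p^2-rP-q,\qquad -\tilde p'=\tilde p^2-r\tilde P-q. \tag{3.5}$$
Put $S=p+\tilde p$, $R=r/S$ and $U=P-\tilde P$. The function $U$ is affine with slope $\lambda+\mu$.

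Given $\lambda_0,\lambda_1,\mu_0,\mu_1$, we call $\sum_{j,l\in\{0,1\}}(-1)^{j+l}\phi(\lambda_j,\mu_l)$ a *double difference* of $\phi$.

**Lemma 3.5.** *In the interior of $\mathfrak D$ we have $p>-\beta$ and $\tilde p>\beta$, so $S>0$. Fix an interior point $z$, and define*
$$G(x)=R(x)\exp\Big(-\int_z^xRU\Big),\qquad \Gamma=\int_{\mathfrak D}G\,dx.$$
*Then $\log F(\lambda,-\mu)$ and $\log(S(z)\Gamma)$ have the same double differences. Furthermore,*
$$\int_{x>y}G\le\frac{G(y)}{R(y)U(y)}\ \text{ if }U(y)>0,\qquad \int_{x<y}G\le\frac{G(y)}{R(y)|U(y)|}\ \text{ if }U(y)<0. \tag{3.6}$$

*Proof.* Let $\mathcal W=u\tilde u'-u'\tilde u=Su\tilde u$. Then
$$(\varphi^2\psi_\lambda')'=\pi P\psi_\lambda,\qquad \mathcal W'=-U\,ru\tilde u .$$
Both $\varphi^2\psi_\lambda'$ and $\mathcal W$ vanish at the ends of $\mathfrak D$. On $[0,1]$ this is the Neumann condition. On $\mathbb R$ it holds because they and their derivatives are integrable.

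Since $P$ is strictly increasing, $\varphi^2\psi'_\lambda$ first decreases and then increases. Thus $\psi_\lambda'<0$, that is, $p>-\beta$. In the same way $\tilde p>\beta$.

Next, $(\log\mathcal W)'=-RU$, so $ru\tilde u=R\mathcal W=\mathcal W(z)G$. Consequently
$$F(\lambda,-\mu)=\big[\langle1,\psi_\lambda\rangle u(z)\big]\,\big[\langle1,\psi_{-\mu}\rangle\tilde u(z)\big]\,S(z)\Gamma .$$
Each bracket depends on one tilt only, which proves the claim on double differences. If $U(y)>0$, then $\mathcal W(y)=\int_{x>y}Uru\tilde u\ge U(y)\int_{x>y}ru\tilde u$. This is the first bound in (3.6), and the second is symmetric. ∎

For two parameters, define
$$f=\sqrt{r_1}-\sqrt{r_2},\qquad g=\frac{q_1-q_2}{\sqrt{r_1}+\sqrt{r_2}},$$
and let $A=\sqrt P$ and $\tilde A=\sqrt{\tilde P}$, both computed under $\theta_1$. The next lemma is a Liouville–Green approximation whose main error term is proportional to the difference between the parameters.

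**Lemma 3.6.** *Let $M$ be large. Let $J$ be a compact interval whose $\ell$-neighbourhood $J^+$ lies in the interior of $\mathfrak D$, with $M\ell\ge(\log M)^2$. Suppose that $|\delta E(\lambda)|+|\delta E(-\mu)|\le\eta\le1$, and that on $J^+$*
$$A\asymp\tilde A\asymp M,\qquad 1+|\beta_i|+\frac{|q_i|+|A'|+|\tilde A'|}{M}\le\omega\quad(i=1,2),$$
*where $\omega/M$ is small enough. Then, on $J$,*
$$S_i=\sqrt{r_i}\,(A+\tilde A)+O(\omega), \tag{3.7}$$
$$\delta S=(A+\tilde A)\Big(f+\frac g{A\tilde A}\Big)+O\Big(\omega\|f\|_{J^+}+\|f'\|_{J^+}+\frac{\omega\|g\|_{J^+}+\|g'\|_{J^+}}{M^2}+\eta+M^{-s-3}\Big). \tag{3.8}$$

*Proof.* We treat $p$. The argument for $\tilde p$ runs in the opposite direction.

On $J^+$ we have $r_iP_i+q_i\le(CM)^2$. Wherever $y=p_i-CM$ is positive, (3.5) gives $y'\ge y^2$. Since $p_i$ does not blow up, $y\le3/\ell$ at distance at least $\ell/3$ from the right end of $J^+$. Also $p_i\ge-\omega$ by Lemma 3.5. So $|p_i|\le CM$ on that set.

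If $y'=ay+e$ with $a\ge cM$ on $[x,x+\ell/3]$, variation of constants gives
$$|y(x)|\le e^{-cM\ell/3}|y(x+\ell/3)|+CM^{-1}\sup|e|. \tag{3.9}$$
The exponential factor is smaller than any fixed power of $1/M$.

The function $y=p_i-\sqrt{r_i}A$ satisfies such an equation with $a=p_i+\sqrt{r_i}A$ and $e=O(M\omega)$. Hence $p_i=\sqrt{r_i}A+O(\omega)$ within distance $\ell/3$ of $J$. This gives (3.7).

Now put $y_0=fA+g/A$, so that $(\sqrt{r_1}+\sqrt{r_2})Ay_0=A^2\delta r+\delta q$. By (3.5), $y=\delta p-y_0$ satisfies
$$y'=(p_1+p_2)y+\big[p_1+p_2-(\sqrt{r_1}+\sqrt{r_2})A\big]y_0-y_0'+O(\eta).$$
The bracket is $O(\omega)$. Applying (3.9), and adding the corresponding estimate for $\delta\tilde p$, proves (3.8). ∎

**Lemma 3.7.** *Let $\mathfrak D=[0,1]$, let $h$ be small, and put $L=\log(1/h)$. Suppose that $|\delta E'(0)|\le h^s$ and*
$$|\delta E(\lambda)|+|\delta E(-\mu)|+|\delta\log F(\lambda,-\mu)|\le h^{s+3}\qquad\text{for }0\le\lambda,\mu\le L^9h^{-4}. \tag{3.10}$$
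*Then $\|\delta\sigma\|_{[0,1]}\le Ch^s$ and $\|\delta b\|_{[0,1]}\le CL^8h^{(s-1)^2/(s+2)}$.*

*Proof.* The hypotheses are invariant under $x\mapsto1-x$, which at most doubles $B$. It is therefore enough to estimate $f$ and $g$ on $[0,1/2]$.

Fix $d\in[h,1/2]$. Let $J=[d,d+h]$, let $J'$ be its middle third, and put $|\phi|_*=\sup_{[d-h,d+2h]}(|\phi|+h|\phi'|)$. Set
$$w=h/L^2,\qquad M\in\{d/w^2,\ 2d/w^2\},\qquad \mathcal N=|f|_*+|g|_*/M^2,\qquad \eta=h^{s+3}.$$
Then $L^4/h\le M\le L^4/h^2$. Steps 1 to 3 prove that
$$\Big|f(z)-\frac{g(z)}{M^2}\Big|\le C\Big(\frac{\mathcal N}L+\eta\Big),\qquad z\in J'. \tag{3.11}$$

*Step 1: choice of the tilts.* The test function $(1-\lambda^{1/3}x)_+$ shows that $0\le E(\lambda)\le C\lambda^{2/3}$ for $\lambda\ge1$. By symmetry, $0\le\mu+E(-\mu)\le C\mu^{2/3}$ for $\mu\ge1$.

Let $M_0=M$ and $M_1=M+L/w$. Since $(M^2/z)^{2/3}=o(M^2)$, the intermediate value theorem gives $\lambda_j\asymp M^2/d$ and $\mu_j\asymp M^2$ for which $P(z)=\tilde P(z)=M_j^2$ under $\theta_1$. These tilts are $O(w^{-4})$, so (3.10) covers them.

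For each pair $(\lambda_j,\mu_l)$, Lemma 3.6 applies with $\ell=h/2$ and $\omega=C/h$. On $J$ it gives $R_i\asymp1/M$ and $\delta\log S=O(\mathcal N+\eta)$. Substituting (3.7) and (3.8) into $\delta R=\delta r/S_1-r_2\,\delta S/(S_1S_2)$, and using $\sqrt{r_2/r_1}=1+O(|f|)$, we get
$$(A+\tilde A)\,\delta R=f-\frac g{A\tilde A}+O(\mathcal NL^{-4}+\eta). \tag{3.12}$$

*Step 2: localization.* Under $\theta_1$, the function $U=U_{jl}$ has slope $\asymp M/w^2$, and $U_{jl}(z)=M_j^2-M_l^2$. Its zero $x_{jl}$ equals $z$ if $j=l$, and satisfies $|x_{jl}-z|\asymp Lw=h/L$ otherwise. Using this same $U$ under $\theta_2$ changes $\log G_2$ on $J$ by $O(\eta)$, and we do so. On $J$,
$$ce^{-C(x-x_{jl})^2/w^2}\le\frac{G_i(x)}{G_i(x_{jl})}\le Ce^{-c(x-x_{jl})^2/w^2}.$$
By (3.6), the complement of $J$ contributes a fraction $O(e^{-cL^4})=O(\eta)$ of $\Gamma_i$. The probability measure $\nu_i\propto G_i\mathbb I_J\,dx$ has second moment $O(w^2)$ about $x_{jl}$.

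By (3.12), $|\delta R|\le C(\mathcal N+\eta)/M$ on $J$. So $V=\log(G_1/G_2)$ satisfies
$$V(x)=-\int_z^{x_{jl}}U_{jl}\,\delta R+O\Big((\mathcal N+\eta)\Big(1+\frac{(x-x_{jl})^2}{w^2}\Big)\Big).$$
By Jensen's inequality, $\log(\int_JG_1/\int_JG_2)$ lies between $\int V\,d\nu_2$ and $\int V\,d\nu_1$. Hence
$$\delta\log(S(z)\Gamma)=-\int_z^{x_{jl}}U_{jl}\,\delta R+O(\mathcal N+\eta). \tag{3.13}$$

*Step 3: the double difference.* The integral in (3.13) vanishes if $j=l$. If $j\ne l$, then $U_{jl}$ has constant sign between $z$ and $x_{jl}$, and $-\int_z^{x_{jl}}U_{jl}$ is positive and of order $ML^2$. On that interval $A$ and $\tilde A$ equal $M(1+O(1/L))$, so
$$2M\,\delta R=f(z)-g(z)/M^2+O(\mathcal N/L+\eta).$$
The two terms with $j\ne l$ enter the double difference with the same sign. By Lemma 3.5 and (3.10), the double difference of (3.13) is $O(\eta)$. Dividing by $L^2$ gives (3.11).

*Step 4: absorption.* Taylor's formula and the equivalence of norms on polynomials of bounded degree give
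$$|f|_*\le C\|f\|_{J'}+Ch^s,\qquad |g|_*\le C\|g\|_{J'}+Ch^{s-1}. \tag{3.14}$$
Using (3.11) with both values of $M$ bounds $f(z)$ and $g(z)/M^2$ separately. Thus $\mathcal N\le C\mathcal N/L+Ch^s$. For small $h$ we conclude that
$$\|f\|_{[0,1]}\le Ch^s,\qquad \|f'\|_{[0,1]}\le Ch^{s-1}.$$
This proves the bound on $\delta\sigma$.

Condition (3.10) also holds with $h$ replaced by $h_2=h^{(s-1)/(s+2)}\ge h$. At this scale $|f|_*\le Ch_2h^{s-1}=Ch_2^{s+3}$ and $M^2\le L^8h_2^{-4}$. Multiply (3.11) by $M^2$ and absorb the term containing $|g|_*$ by (3.14). This yields $\|\delta q\|_{[0,1]}\le C\epsilon$, where $\epsilon=L^8h_2^{s-1}$.

*Step 5: the drift.* Since $(\delta\beta)'+(\beta_1+\beta_2)\delta\beta=\delta q$,
$$\delta\beta(x)=\delta\beta(0)\,e^{-\int_0^x(\beta_1+\beta_2)}+O(\epsilon).$$
Hence $\log(\pi_1/\pi_2)=\text{const}+\delta\beta(0)\phi+O(\epsilon)$ for a function $\phi$ with $\phi'\ge c$. With $\pi^{(t)}\propto\pi_1^t\pi_2^{1-t}$, the difference of the means is
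$$\delta E'(0)=\int_0^1\operatorname{Cov}_{\pi^{(t)}}\big(x,\log(\pi_1/\pi_2)\big)\,dt .$$
Because $\operatorname{Cov}_{\pi^{(t)}}(x,\phi)\ge c$, we obtain $|\delta\beta(0)|\le C\epsilon$. The bound on $b=\beta\sigma^2$ follows. ∎

The last lemma carries (3.4) from small tilts to large ones.

**Lemma 3.8.** *Let $\mathfrak D=[0,1]$ and $\nu\in(1/2,1)$. Suppose that $\rho$ is small and (3.4) holds. Then, for all $\Lambda\ge1$ and $0\le\lambda,\mu\le\Lambda$,*
$$|\delta E(\lambda)|+|\delta E(-\mu)|+|\delta\log F(\lambda,-\mu)|\le C\exp\big(C\Lambda^{1/2}-c\Lambda^{-\nu}/\rho\big),$$
*where $c$ and $C$ depend only on $s,B,\nu$.*

*Proof.* Let $\Sigma=\{z^{1/\nu}:\operatorname{Re}z>0\}$. This sector stays a positive angle away from the negative axis.

*Step 1: continuation to $\Sigma$.* For $\lambda=|\lambda|e^{i\phi}\in\Sigma$, put $\ell=(r(0)|\lambda|)^{-1/3}$ and $x=\ell y$. Then $r(0)\ell^2H_\lambda$ becomes the operator $\mathcal A$ on $L^2((0,1/\ell),\mathsf m\,dy)$ with form
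$$\int\big(\mathsf s|v'|^2+e^{i\phi}y\,\mathsf m|v|^2\big)dy,\qquad \mathsf m=\frac{\pi(\ell y)}{\pi(0)},\quad \mathsf s=\frac{\varphi^2(\ell y)}{\varphi^2(0)}.$$
The weights are bounded above and below, and tend to $1$ locally uniformly as $|\lambda|\to\infty$. After multiplication by $e^{-i\phi/2}$, the real part of the form is at least $c\int(|v'|^2+(1+y)|v|^2)\,dy$. We regard $\mathcal A^{-1}$ as an operator on $L^2(0,\infty)$, by restriction and extension by zero.

Take any sequence with $\theta_k\in\Theta$, $|\lambda_k|\to\infty$ and $\phi_k\to\phi$. Let $\mathcal A_\phi=-\partial_y^2+e^{i\phi}y$ on $(0,\infty)$, with the Neumann condition. If $v_k\to v$ weakly, coercivity and Rellich's theorem make $\mathcal A_k^{-1}v_k$ precompact, and the weak equation identifies its limit as $\mathcal A_\phi^{-1}v$. Since $\mathcal A_\phi^{-1}$ is compact, $\mathcal A_k^{-1}\to\mathcal A_\phi^{-1}$ in norm.

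The square-integrable solution of $-v''+e^{i\phi}yv=zv$ is $\operatorname{Ai}(e^{i\phi/3}y-e^{-2i\phi/3}z)$. So the eigenvalues of $\mathcal A_\phi$ are $e^{2i\phi/3}a_j$, where $-a_j$ are the zeros of $\operatorname{Ai}'$. These zeros are real, with $a_1=1.01\ldots$ and $a_2=3.24\ldots$ [18]. The circle $|z|=2$ thus avoids the spectrum for every $\phi$. Its Riesz projection has rank one at $\phi=0$, and hence for every $\phi$ by continuity.

By norm convergence, the same holds for $\mathcal A$ when $|\lambda|>\Lambda_0$, with a uniform resolvent bound on the circle. Therefore $E$ and $\Pi$ extend holomorphically to $\{\lambda\in\Sigma:|\lambda|>\Lambda_0\}$, where $\|\Pi_\lambda\|\le C$ and $|E(\lambda)|\le C|\lambda|^{2/3}$.

*Step 2: propagation.* Take $\Lambda_1$ large and then $c_2$ small, and let
$$\Omega=\{\lambda:\operatorname{dist}(\lambda,[0,\infty))<c_2\}\cup(\Lambda_1+\Sigma).$$
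By Step 1, its mirror image and Lemma 3.3(2), the functions $F(\lambda,-\mu)$ and $E(\pm\lambda)/(1+\lambda)$ are holomorphic and uniformly bounded for $\lambda,\mu\in\Omega$.

The domain $\Omega$ is star-shaped about $\Lambda_1$. Let $\Phi$ map it conformally onto the unit disc, with $\Phi(0)=0$. The function $-\log|\Phi(\Lambda_1+z^{1/\nu})|$ is positive and harmonic for $\operatorname{Re}z>0$. By Harnack's inequality it is at least $c/z$ for real $z\ge1$. Hence $|\Phi|\le t_0:=\exp(-c\Lambda^{-\nu})$ on $[0,\Lambda]$.

The function
$$\zeta\mapsto\delta F\big(\Phi^{-1}(\zeta\Phi(\lambda)/t_0),\,-\Phi^{-1}(\zeta\Phi(\mu)/t_0)\big)$$
is holomorphic and bounded on the unit disc. By (3.4), its modulus is at most $T^{-1/5}$ for $|\zeta|\le c/\tau$. The three-circles theorem at $\zeta=t_0$ gives
$$|\delta F(\lambda,-\mu)|\le C\exp\Big(-c\Lambda^{-\nu}\frac{\log T}{\log\tau}\Big)\le C\exp(-c\Lambda^{-\nu}/\rho).$$
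The same argument applies to $\delta E(\pm\lambda)/(1+\lambda)$.

It remains to bound $F$ from below. For real $\lambda$, the function $y=\psi_\lambda'/\psi_\lambda$ vanishes at $0$ and $1$. At an interior extremum, $y^2+2\beta y=r(\lambda x-E(\lambda))=O(|\lambda|)$. So $|y|\le C\Lambda^{1/2}$ for $|\lambda|\le\Lambda$. Since $\max\psi_\lambda\ge1$, it follows that $F(\lambda,-\mu)\ge\exp(-C\Lambda^{1/2})$. ∎

## 4. Proofs of the Main Theorems

**Proof of Theorem 2.4.** By analyticity, $E$ and $F$ agree for all real arguments. If $\mathfrak D=[0,1]$, let $h\to0$ in Lemma 3.7. Assume from now on that $\mathfrak D=\mathbb R$.

*Step 1: choice of the tilts.* In the Rayleigh quotient, let $v\varphi$ be a fixed bump translated to $-\epsilon\lambda$. This gives $E(\lambda)\le C(1+\epsilon^2\lambda^2)-\epsilon\lambda^2+|\lambda|$. With $\epsilon$ small, we obtain $-E(\lambda)\asymp\lambda^2$ for large $|\lambda|$.

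The function $-E$ is convex and vanishes at $0$. So there are unique $\lambda(M),\mu(M)>0$ with $-E(\lambda(M))=-E(-\mu(M))=M^2$, and both are of order $M$ for large $M$. Convexity also shows that $\lambda(M)$ is increasing while $\lambda(M)/M^2$ is nonincreasing. Thus $\lambda(M+a)/\lambda(M)\to1$ for fixed $a$, and likewise for $\mu$.

Let $M\to\infty$ along a sequence for which $(\lambda(M)+\mu(M))/(2M)\to\kappa\in(0,\infty)$. For fixed real $a,a'$, take $\lambda=\lambda(M+a)$, $\mu=\mu(M+a')$ and $z=0$. Put $\zeta=a'-a$. The affine function $U$ is the same under both parameters, and
$$U(x)/(2M)\to\kappa x-\zeta .$$
Lemma 3.6 applies with $J=[-\log M,\log M]$, $\ell=1$, $\omega=C\log M$ and $\eta=0$. On $J$ we have $A,\tilde A=M+O(\log M)$, and therefore $S_i=2M\sqrt{r_i}+O(\log M)$. In the rest of this proof, constants may depend on $a,a'$.

*Step 2: the diffusion coefficient.* On $J$, the function $2MG_i$ is dominated by $Ce^{-cx^2}$. It converges pointwise to
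$$\sqrt{r_i(x)}\,\exp\int_0^x\sqrt{r_i(t)}\,(\zeta-\kappa t)\,dt .$$
By (3.6), the complement of $J$ contributes a fraction $O(e^{-c(\log M)^2})$ of $\Gamma_i$.

Let $x_i(y)$ be the inverse of $y=\int_0^x\sqrt{r_i}$, and put $w_i(y)=\exp(-\kappa\int_0^yx_i)$. Then
$$S_i(0)\Gamma_i\to\sqrt{r_i(0)}\,\hat w_i(\zeta),\qquad \hat w_i(\zeta)=\int e^{\zeta y}w_i(y)\,dy .$$
By Lemma 3.5, $\log(\hat w_1/\hat w_2)(a'-a)$ has vanishing double differences in $(a,a')$. Being continuous, it is an affine function of $\zeta$.

By uniqueness of Laplace transforms, $w_1$ is a multiple of a translate of $w_2$. Both functions have their unique maximum at $0$, where they equal $1$. So $w_1=w_2$, hence $x_1=x_2$ and $r_1=r_2$. We drop the index from these functions.

*Step 3: the drift.* Now $f=0$. Let $\gamma=\delta q/(2r)$, which is continuous and $O(1+x^2)$. By (3.1) and (3.8), $\delta S=2g/M+O((\log M)^3/M^2)$ on $J$. Hence
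$$S_1/S_2=R_2/R_1=1+M^{-2}\big(\gamma+O(M^{-1/2})\big).$$
It follows that $M^2\log(G_1/G_2)$ is $O(1+x^4)$ on $J$. In the coordinate $y$ it converges pointwise to $-\gamma+\gamma_1-\zeta\gamma_0$, where
$$\gamma_0(y)=\int_0^y\gamma,\qquad \gamma_1(y)=\kappa\int_0^yx\gamma .$$
The tails are negligible even after multiplication by $M^2$. Dominated convergence gives
$$M^2\,\delta\log(S(0)\Gamma)\to\gamma(0)+\frac1{\hat w(\zeta)}\int(-\gamma+\gamma_1-\zeta\gamma_0)\,e^{\zeta y}w\,dy .$$
As in Step 2, this limit is affine in $\zeta$. So there are constants $e_0,e_1$ such that
$$\int\big[-\gamma+\gamma_1-e_0-\zeta(\gamma_0+e_1)\big]e^{\zeta y}w\,dy=0\qquad\text{for all real }\zeta .$$
Integrate the last term by parts, using $w'=-\kappa xw$. The terms in $\gamma$ cancel, and uniqueness of Laplace transforms gives
$$\gamma_1-e_0=\kappa x\,(\gamma_0+e_1).$$
Differentiating in $y$ yields $x'(y)(\gamma_0+e_1)=0$. Since $x'>0$, the function $\gamma_0$ is constant, and so $q_1=q_2$.

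Finally, $\varphi_i$ is the positive normalized ground state of $r^{-1}(-\partial_x^2+q)$ on $L^2(r\,dx)$. Hence $\varphi_1=\varphi_2$, and $b_1=b_2$. ∎

**Proof of Theorem 2.5.** The class is bounded on $[0,1]$, so we may assume that $\rho$ is small. Choose $\alpha'\in(\alpha,1/4)$, and then $\nu\in(1/2,1)$ with $4\alpha'(1/2+\nu)<1$. Put $h=\rho^{\alpha'}$, $L=\log(1/h)$ and $\Lambda=L^9h^{-4}$. Then $\Lambda^{1/2}=o(\Lambda^{-\nu}/\rho)$.

On the event of Lemma 3.4, Lemma 3.8 bounds the left side of (3.10) by $\exp(-\Lambda^{1/2})\le h^{s+3}$. Also $|\delta E'(0)|\le T^{-1/5}\le h^s$, because $\rho\ge1/\log T$. Lemma 3.7 now gives both bounds. The factor $L^8$ is absorbed because $\alpha'>\alpha$. ∎

**Proof of Theorem 2.6.** We show that, up to an error $O(1/T)$, the law of the data depends on $\theta$ only through $O(\rho^{-2})$ continuous functionals.

*Step 1: truncation.* Let $Z_i=Y_{i\Delta}-Y_{(i-1)\Delta}$, and let $\mathfrak D_T=\mathfrak D\cap\{x^2\le C\log T\}$ with $C$ large. Since $n,\Delta\le T$, (3.1) and Chebyshev's inequality show that the event
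$$\mathcal B=\{X_{i\Delta}\in\mathfrak D_T\ \ (0\le i\le n),\quad |Z_i|\le T^2\ \ (1\le i\le n)\}$$
has probability $1-O(1/T)$.

By (3.1) and (3.2), $\sup_{\mathfrak D_T}|v|\le T^C(\|v\|+\mathcal E(v)^{1/2})$. Thus $\sup_{\mathfrak D_T}|\psi_\lambda|\le T^C$ for $|\lambda|\le c_0$. Since $|e^{-H_{i\xi}}v|\le e^{-H}|v|$, the operator $e^{-H_{i\xi}}$ maps $L^2(\pi)$ into $L^\infty(\mathfrak D_T)$ with norm at most $T^C$.

*Step 2: a kernel of finite rank.* Let $k_\xi(x,x')$ be the kernel of $e^{-\Delta H_{i\xi}}$ with respect to $\pi(x')dx'$. Write $E(\lambda)=\sum_{j\ge1}E^{[j]}\lambda^j$ and $\psi_\lambda=\sum_{j\ge0}\psi^{[j]}\lambda^j$, where $\psi^{[0]}=1$. For $K\ge5$, let $E^K$ and $\psi^K$ be the Taylor polynomials of degree $K$, and set
$$k^K_\xi(x,x')=\mathbb I_{\{|\xi|\le\Delta^{-1/4}\}}\,e^{-\Delta E^K(i\xi)}\,\psi^K_{i\xi}(x)\,\psi^K_{i\xi}(x').$$
The constants below do not depend on $K$.

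For $|\xi|\le\Delta^{-1/4}$, Cauchy's estimates give $|E-E^K|\le C\Delta^{-K/5}$. They also bound $\psi-\psi^K$ by $T^C\Delta^{-K/5}$, both in $L^2(\pi)$ and uniformly on $\mathfrak D_T$. Moreover $\operatorname{Re}E(i\xi)\ge0$. Apply (3.3) at time $\Delta-1$, and Step 1 for the remaining unit of time. For almost every $x\in\mathfrak D_T$ this gives
$$\|k_\xi(x,\cdot)-k_\xi^K(x,\cdot)\|\le T^C\big(\Delta^{-K/5}+e^{-c\Delta}\big).$$
For $|\xi|>\Delta^{-1/4}$, Lemma 3.2 gives in the same way
$$\|k_\xi(x,\cdot)\|\le T^C\exp\big(-c\Delta\min\{\xi^2,|\xi|^{2/3}\}\big).$$

Let $k(x,x',z)$ and $k^K(x,x',z)$ be the inverse Fourier transforms in $\xi$. By the Feynman–Kac formula, $k$ is the conditional density of $(X_\Delta,Z_1)$ given $X_0=x$, with respect to $\pi(x')dx'dz$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\operatorname*{ess\,sup}_{x\in\mathfrak D_T}\int_{\mathfrak D_T}\int_{|z|\le T^2}|k-k^K|\,dz\,\pi(x')dx'\le T^{C_1}\big(\Delta^{-K/5}+e^{-c\sqrt\Delta}\big).$$
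Since $\Delta\ge(\log T)^3$, the right side is at most $T^{-2}$ for large $T$, provided that
$$K\ge5(C_1+3)\frac{\log T}{\log\Delta}. \tag{4.1}$$

*Step 3: the whole sample.* The law of $(Z_1,\dots,Z_n)$ restricted to $\mathcal B$ has density
$$\int_{\mathfrak D_T^{n+1}}\prod_{i=1}^nk(x_{i-1},x_i,z_i)\prod_{i=0}^n\pi(x_i)\,dx_i$$
on $[-T^2,T^2]^n$. Replacing every $k$ by $k^K$ changes it in $L^1$ by at most $(1+T^{-2})^n-1=O(1/T)$.

After this replacement, the expression depends on $\theta$ only through
$$E^{[1]},\dots,E^{[K]}\qquad\text{and}\qquad\int_{\mathfrak D_T}\psi^{[j]}\psi^{[l]}\pi\,dx\quad(0\le j\le l\le K). \tag{4.2}$$
These are at most $4K^2$ real numbers. They are continuous in $\theta$, by Lemma 3.3, Vitali's theorem and dominated convergence. Two parameters that share them give laws at total variation distance $O(1/T)$.

*Step 4: two hypotheses.* Let $N=4K^2+1$. Let $\chi_1,\dots,\chi_N$ be copies of a fixed smooth bump of height one, rescaled to have disjoint supports of length $|I|/N$ in $I$. For $a$ on the boundary of $[-1,1]^N$, put $\phi_a=cN^{-s}\sum_ja_j\chi_j$. If $c$ is small, then $\theta_a=(-x,1+\phi_a)$ belongs to $\Theta$.

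The Borsuk–Ulam theorem states that a continuous map from the sphere $S^{N-1}$ to $\mathbb R^{N-1}$ takes equal values at some antipodal pair. So for some $a$, the parameters $\theta_a$ and $\theta_{-a}$ share the numbers (4.2). Their diffusion coefficients differ by $2cN^{-s}$ in $\|\cdot\|_I$.

The smallest $K$ satisfying (4.1) is $O(1/\rho)$, so this separation is at least $c\rho^{2s}$. The two-point testing bound proves the claim for $\sigma$. For $b$, use $\theta_a=(-x+\phi_a,1)$.

If $\mathfrak D=[0,1]$, then $\mathfrak D_T=[0,1]$, so (4.2) does not depend on $T$ or $\Delta$. For $\Delta\ge T^\varepsilon$ a single $K$ satisfies (4.1), and the pair is fixed. ∎

**Proof of Theorem 2.3.** (1) The assumption means that $\rho\to0$. Suppose a pair $(\theta_1,\theta_2)$ satisfies (3.4). The functions $\delta E$ and $\delta F$ are holomorphic and bounded for $|\lambda|,|\lambda'|\le c_0$. The three-circles theorem on complex lines through the origin gives
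$$|\delta E(\lambda)|+|\delta F(\lambda,\lambda')|\le Ce^{-c/\rho},\qquad|\lambda|,|\lambda'|\le c_0/2 .$$
We claim that $\|\delta b\|_I+\|\delta\sigma\|_I\to0$ uniformly over such pairs. If not, compactness of $\Theta$ gives a limiting pair of distinct parameters. By Lemma 3.3(1), they have the same $E$ and $F$ near the origin, contrary to Theorem 2.4. Lemma 3.4 completes the proof.

(2) Along a subsequence, $\Delta\ge T^\varepsilon$ for some $\varepsilon>0$. Then $\rho\ge\varepsilon$, and Theorem 2.6 applies.

(3) The parameters $(-x,1)$ and $(-3x/2,\sqrt{3/2})$ belong to $\Theta$ and have the same invariant density $\pi$. Both of their coefficients differ on $I$. For each of them $e^{-H}$ is a Hilbert–Schmidt operator, so the spectral gap gives $\|e^{-\Delta H}-\Pi_0\|_{\mathrm{HS}}\le Ce^{-c\Delta}$ for $\Delta\ge1$.

Replace the $n$ transition kernels by $\pi$, one at a time. This shows that both laws of $(X_0,\dots,X_{n\Delta})$ are within $Cne^{-c\Delta}$ of $\pi^{\otimes(n+1)}$ in total variation. The bound tends to zero when $\Delta$ exceeds a large multiple of $\log T$. ∎

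## 5. An Example

The Ornstein–Uhlenbeck process shows the mechanism in closed form.

**Example 5.1.** Let $dX_t=-kX_t\,dt+\sigma\,dW_t$ on $\mathbb R$, with constants $k,\sigma>0$. Then $\psi_\lambda\propto e^{-\lambda x/k}$, and
$$E(\lambda)=-\frac{\sigma^2\lambda^2}{2k^2},\qquad F(\lambda,\lambda')=\exp\Big(-\frac{\sigma^2}{2k^3}\big(\lambda^2-\lambda\lambda'+\lambda'^2\big)\Big).$$
The eigenvalue determines only $\sigma/k$, so the overlap $F$ cannot be omitted from Theorem 2.4. Together they determine $k$ and $\sigma$.

The correlations of adjacent observations are
$$\operatorname{Corr}(X_0,X_\Delta)=e^{-k\Delta},\qquad \operatorname{Corr}(Y_\Delta,\,Y_{2\Delta}-Y_\Delta)=\frac{(1-e^{-k\Delta})^2}{2(k\Delta-1+e^{-k\Delta})}\sim\frac1{2k\Delta}.$$
Adjacent integration windows touch, so their dependence decays only polynomially in $\Delta$. Here second moments are enough to recover the model. For the class $\Theta$, the proof of Theorem 2.6 shows that the data see the Taylor expansions of $E$ and $\psi_\lambda$ only up to order $O(\log T/\log\Delta)$. Uniform consistency holds exactly when this ratio tends to infinity.
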